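Claude

*Autonomous unpublished manuscript*

Research Article

# A Katznelson–Tzafriri Theorem for Nonexpansive Mappings and Semigroups

Using the response of Halpern's iteration to an oscillating anchor, we attach a function $M_T(\omega)$ to every nonexpansive self-mapping $T$ of a closed convex subset of a real Hilbert space. For linear $T$ it is equivalent to $\|(e^{i\omega}-T)^{-1}\|$. We prove that $M_T$ is finite on $]0,\pi]$ if and only if $T$ is uniformly asymptotically regular in a stable, scale-invariant sense. If $T$ has a fixed point and $M_T(\omega)=O(\omega^{-\alpha})$, the residuals on bounded sets are $O(1/n)$ for $\alpha=1$ and $O(n^{-1/(2\alpha-1)})$ for $\alpha>3/2$. The latter exponent is optimal, although the linear exponent is $1/\alpha$. A nonexpansive semigroup with a common fixed point is uniformly asymptotically regular if the corresponding function is finite at every positive frequency and square integrable at infinity. Integrability of a higher power does not suffice.

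## 1. Introduction

Throughout, $H$ is a real Hilbert space, $H_{\mathbb C}$ is its complexification, and $C\subset H$ is closed and convex with at least two points. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. A *nonexpansive semigroup* $\mathcal T=\{T(t):t\ge0\}$ is a strongly continuous semigroup of such mappings with $T(0)=I$, and $F(\mathcal T)=\bigcap_tF(T(t))$. It is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{t\to\infty}\sup_{x\in X}\|T(t+h)x-T(t)x\|=0\tag{1}$$
for every $h\ge0$ and every bounded $X\subset C$. For a single mapping one uses its powers.

Latif and Eslamian [1] assume (1) for the two semigroups in their viscosity method for equilibrium and fixed point problems. The same hypothesis appears in [2–4], which raises the question of how to recognize it. It holds for averaged mappings [5, 6] and for gradient flows of convex functions that have a minimizer [7], but these structures are far from necessary. The invariance principle of Dafermos and Slemrod [8] requires precompact orbits.

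For a linear contraction the answer is spectral. Katznelson and Tzafriri [9] proved that
$$\|T^{n+1}-T^n\|\to0\iff\sigma(T)\cap\{|z|=1\}\subset\{1\}.\tag{2}$$
Following Borichev and Tomilov [10], Seifert [11] showed that in Hilbert space, for $\alpha\geq1$,
$$\|(e^{i\omega}-T)^{-1}\|=O(|\omega|^{-\alpha})\iff\|T^{n+1}-T^n\|=O(n^{-1/\alpha}).\tag{3}$$
The case $\alpha=1$ is the characterization of Ritt operators in [12, 13]. We know of no earlier version of (2) or (3) for general nonexpansive mappings.

We first need a substitute for the resolvent. A *loop* is a continuous $2\pi$-periodic function $\gamma:\mathbb R\to H$. For a loop $\gamma$ and $v\in H_{\mathbb C}$, put
$$\|\gamma\|_2^2=\frac1{2\pi}\int_0^{2\pi}\|\gamma\|^2d\varphi,\qquad P\gamma=\frac{\sqrt2}{2\pi}\int_0^{2\pi}\gamma e^{-i\varphi}d\varphi,\qquad e_v(\varphi)=\sqrt2\operatorname{Re}(ve^{i\varphi}).\tag{4}$$
Then $Pe_v=v$, $\|e_v\|_2=\|v\|$, and $\|P\gamma\|\le\|\gamma\|_2$. An *anchor* is a loop $a=c+e_v$ with values in $C$. For $\theta\in\,]0,1[$, the contraction principle gives a unique loop $\gamma$ in $C$, the *response* to $a$, such that
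$$\gamma(\varphi)=\theta a(\varphi)+(1-\theta)T\gamma(\varphi-\omega).\tag{5}$$
Thus $\gamma(n\omega)$ is the steady state of Halpern's iteration [14] with constant weight $\theta$ and moving anchor $a(n\omega)$. Steady responses to harmonic inputs are a familiar tool in nonlinear control; see [15]. Define
$$G_T(\theta,\omega)=\sup_{a:\,v\ne0}\frac{\|P\gamma\|}{\|v\|},\qquad \frac1{M_T(\omega)}=\sup_\theta\ \theta\,\bigl(1-G_T(\theta,\omega)\bigr)^2.\tag{6}$$
For linear $T$, the number $M_T(\omega)$ is the resolvent norm up to a factor $16$ (Lemma 2).

Our substitute for $\|T^{n+1}-T^n\|$ is the nonincreasing sequence
$$\rho_n=\rho_n(T)=\sup\frac{\|V^{n+1}x-V^nx\|}{\|x-p\|}.\tag{7}$$
The supremum is over all $V=(1-\lambda)T+\lambda c$ with $\lambda\in[0,1[$ and $c\in C$, all $p\in F(V)$, and all $x\in C\setminus\{p\}$. We call $T$ *stably u.a.r.* if $\rho_n\to0$. This implies that $T$ is u.a.r. when $F(T)\ne\emptyset$. For linear $T$ the two notions agree, since $0\le\rho_n-\|T^{n+1}-T^n\|\le\max_\lambda\lambda(1-\lambda)^n\le1/(n+1)$. In general they differ: on the plane, $Tz=iz/(1+|z|)$ is u.a.r., but $\rho_n\ge\sqrt2$.

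In this paper, we prove that $T$ is stably u.a.r. exactly when $M_T$ is finite on $]0,\pi]$. This extends the Hilbert space case of (2) to all nonexpansive mappings, without compactness or smoothness. The Ritt case of (3) extends as well, but (3) fails for every $\alpha>1$. For $\alpha>3/2$ the correct statement is
$$M_T(\omega)=O(\omega^{-\alpha})\ \Longrightarrow\ \rho_n=O(n^{-1/(2\alpha-1)}),\tag{8}$$
and this exponent is optimal. For $1<\alpha\le3/2$ our upper and lower bounds do not match. We also give a sufficient condition for (1) in terms of the generator. Finally, we show that a $C^1$ nonexpansive mapping of $H$ is stably u.a.r. if and only if its derivatives are u.a.r. uniformly in the base point.

## 2. Preliminaries

The symbol $\lesssim$ denotes an inequality up to an absolute constant, and $T:C\to C$ is nonexpansive. The first lemma is a form of Zarantonello's inequality [16], familiar from nonlinear ergodic theory.

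**Lemma 1.** *Let $\{x_k\}\subset C$ be bounded, let $w_k\ge0$ with $\sum w_k=1$, and let $y\in C$. Then*
$$\Big\|Ty-\sum w_kTx_k\Big\|^2\le\Big\|y-\sum w_kx_k\Big\|^2+\frac12\sum_{k,l}w_kw_l\big(\|x_k-x_l\|^2-\|Tx_k-Tx_l\|^2\big).\tag{9}$$

*Proof.* Apply the identity $\|y-\sum w_kx_k\|^2=\sum w_k\|y-x_k\|^2-\frac12\sum w_kw_l\|x_k-x_l\|^2$ to the points and to their images. ∎

If a loop $z$ in $C$ satisfies (5) up to an additive error $r$, nonexpansiveness gives
$$\|\gamma-z\|_2\le\|r\|_2/\theta.\tag{10}$$
In particular, if $p$ is the solution of $p=\theta c+(1-\theta)Tp$, then
$$\|\gamma-p\|_2\le\|v\|,\qquad\|\gamma(\cdot+t)-\gamma\|_2\le|t|\,\|v\|.\tag{11}$$

**Lemma 2.** (i) *$G_T\le1$, $M_T\ge1$, and $1/M_T$ is $2$-Lipschitz.*

(ii) *$M_V\le16M_T$ for every $V$ in* (7).

(iii) *If $C=H$ and $T$ is linear, then $\|(e^{i\omega}-T)^{-1}\|\le M_T(\omega)\le16\|(e^{i\omega}-T)^{-1}\|$, where the norm is $\infty$ on the spectrum.*

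*Proof.* (i) The first two claims follow from (11). Also by (11), the response at frequency $\omega$ satisfies the equation at frequency $\omega'$ with an error of norm at most $|\omega-\omega'|\|v\|$. Hence (10) gives $|G_T(\theta,\omega)-G_T(\theta,\omega')|\le|\omega-\omega'|/\theta$, which proves the third claim.

(ii) Put $\theta'=\theta+(1-\theta)\lambda$. The response of $V$ to $a$ with weight $\theta$ is the response of $T$ to $(\theta a+(1-\theta)\lambda c)/\theta'$ with weight $\theta'$. So $G_V(\theta,\omega)\le(\theta/\theta')G_T(\theta',\omega)$.

Fix $\theta_0\in\,]0,1[$. If $\lambda\le\theta_0/2$, we can choose $\theta\ge\theta_0/2$ with $\theta'=\theta_0$. Otherwise $\theta=\theta_0/4$ gives $G_V(\theta,\omega)\le1/2$. In both cases $1/M_V(\omega)\ge\theta_0(1-G_T(\theta_0,\omega))^2/16$.

(iii) Let $B=I-e^{-i\omega}T$ and $\mu=\inf_{\|z\|=1}\|Bz\|\le2$. Boundary points of the spectrum are approximate eigenvalues, so $1/\mu$ is the resolvent norm. By (5),
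$$\theta/G_T(\theta,\omega)=\inf_{\|z\|=1}\|\theta z+(1-\theta)Bz\|.$$
Since $\operatorname{Re}\langle Bz,z\rangle\ge0$, this infimum lies between $(1-\theta)\mu$ and $\theta+\mu$. The upper bound gives $\theta(1-G_T)\le\mu$. If $\mu>0$, the lower bound gives $G_T(\mu/4,\omega)\le1/2$. ∎

**Lemma 3.** *Let $\theta\le1/2$, $0<\eta<1$, and $\|P\gamma\|\ge(1-\eta)\|v\|$. With $p$ as in* (11), *put $y=\gamma-p$ and $\tilde y=T\gamma(\cdot-\omega)-Tp$. Then*
$$\|y-e_v\|_2\le2\sqrt\eta\,\|v\|,\qquad\|y-\tilde y\|_2\le2\theta\sqrt\eta\,\|v\|.\tag{12}$$

*Proof.* We have $y=\theta e_v+(1-\theta)\tilde y$, so
$$\|y\|_2^2=\theta\|v\|^2+(1-\theta)\|\tilde y\|_2^2-\theta(1-\theta)\|e_v-\tilde y\|_2^2.$$
As $\|\tilde y\|_2\le\|y\|_2$, it follows that $(1-\theta)\|e_v-\tilde y\|_2^2\le\|v\|^2-\|y\|_2^2\le2\eta\|v\|^2$. This gives both inequalities. ∎

In the next two lemmas, $x_k=T^kx_0$ is an orbit of finite diameter $R$. We write
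$$d_k=x_{k+1}-x_k,\qquad\delta_k=\|d_k\|,\qquad\Gamma_{kl}=\|x_k-x_l\|^2-\|x_{k+1}-x_{l+1}\|^2.$$
Note that $\delta_k$ is nonincreasing and $\Gamma_{kl}\ge0$. The following estimate takes the place of linear superposition.

**Lemma 4.** *Let $\{b_k\}_{k\ge0}\subset\mathbb C$ be finitely supported with $\sum b_k=0$. Starting from $\beta_{-1}=W_{-1}=0$, define*
$$\beta_k=\theta b_k+(1-\theta)e^{-i\omega}\beta_{k-1},\qquad W_k=\theta|b_k|+(1-\theta)W_{k-1},$$
*and put $\mathcal D=\sum_{k,l}W_kW_l\Gamma_{kl}$. Then*
$$\Big\|\sum\beta_kx_k\Big\|\le G_T(\theta,\omega)\Big\|\sum b_kx_k\Big\|+\Big(\frac{2\mathcal D}\theta\Big)^{1/2}.\tag{13}$$

*Proof.* By homogeneity we may assume $\sum|b_k|=1$. Then
$$a(\varphi)=\sum\big(|b_k|+\operatorname{Re}(b_ke^{i\varphi})\big)x_k$$
is an anchor. Let $\gamma$ be its response. Since $|\beta_k|\le W_k$, $\sum W_k=1$, and $\sum\beta_k=0$, the numbers $w_k(\varphi)=W_k+\operatorname{Re}(\beta_ke^{i\varphi})$ form a probability vector with $w_k\le2W_k$.

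Put $z=\sum w_kx_k$ and $z^+=\sum w_kx_{k+1}$. The recursions give $z(\varphi)=\theta a(\varphi)+(1-\theta)z^+(\varphi-\omega)$. By (5) and (9),
$$\|\gamma-z\|_2^2=(1-\theta)^2\|T\gamma-z^+\|_2^2\le(1-\theta)^2\big(\|\gamma-z\|_2^2+2\mathcal D\big).$$
Thus $\|\gamma-z\|_2^2\le\mathcal D/\theta$. It remains to note that $\sqrt2Pz=\sum\beta_kx_k$ and $\sqrt2Pa=\sum b_kx_k$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. For an integer $N\ge1$, put
$$\chi_k=\chi(k/N),\qquad u_k=\chi_kd_k,\qquad\hat u(s)=\sum_ku_ke^{-isk}.$$
For any sequence, $\partial\psi_k=\psi_k-\psi_{k-1}$.

**Lemma 5.** *Let $0<\omega\le\pi$ and $\max\{4M_T(\omega),1/\omega\}\le L<\infty$. With $\Delta=\min\{R,L\delta_N\}$,*
$$\int_{|s-\omega|\le1/(2L)}\|\hat u(s)\|^2ds\lesssim L\omega^2\Delta^2.\tag{14}$$

*Proof.* Let $\lambda_k$ be supported in $[N,5N]$, with $|\lambda_k|\lesssim1$ and $|\partial\lambda_k|\lesssim1/N$. Summation by parts and the triangle inequality give, for $|s-\omega|\le1/L$,
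$$\Big\|\sum\lambda_kd_ke^{-isk}\Big\|\lesssim\min\{(N|s|+1)R,\ N\delta_N\}\lesssim\max\{N,L\}\,\omega\Delta.\tag{15}$$
Here we used $\omega L\ge1$. If $N\le L$, then (14) follows on taking $\lambda_k=\chi_k$. Assume from now on that $N>L$.

Choose $\theta$ with $\theta\eta^2\ge2/L$, where $\eta=1-G_T(\theta,\omega)$. Fix a Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Put $K_j=L^{-1}\kappa(j/L)e^{i\omega j}$. By Poisson summation, $\hat K(s)=\hat\kappa(L(s-\omega))$ for $|s-\omega|\le\pi$. By Plancherel's theorem, it suffices to show that $Y=K*u$ satisfies $\|Y\|_{\ell^2}^2\lesssim L\omega^2\Delta^2$.

For a fixed $t\in\mathbb Z$, define
$$\psi_k=\frac{\chi_k}L\kappa\Big(\frac{t-k}L\Big),\quad f_k=e^{i\omega(t-k)}\psi_k,\quad f'_k=e^{i\omega(t-k)}\partial\psi_k,\quad b=-\partial\Big(f+\frac{1-\theta}\theta f'\Big).$$
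Since $f'_k=f_k-e^{-i\omega}f_{k-1}$, the sequence $\beta$ of Lemma 4 is $-\partial f$. Summation by parts gives $\sum\beta_kx_k=Y_t$ and $\sum b_kx_k=Y_t+\frac{1-\theta}\theta Z_t$, where
$$Z_t=\sum f'_kd_k=Y_t-e^{-i\omega}Y_{t+1}+e^{-i\omega}(K*u')_{t+1},\qquad u'_k=(\partial\chi_k)d_k.\tag{16}$$
Let $\mathcal D_t$ be the corresponding value of $\mathcal D$. By (13) and the choice of $\theta$,
$$\|Y_t\|\le\tfrac L2\|Z_t\|+(L\mathcal D_t)^{1/2}.$$
On the support of $\hat Y$ we have $|1-e^{i(s-\omega)}|\le1/L$. Hence (16) gives $\|Z\|_{\ell^2}\le L^{-1}\|Y\|_{\ell^2}+\|K*u'\|_{\ell^2}$. Since $Y\in\ell^2$, we may absorb the first term and obtain
$$\|Y\|_{\ell^2}\le L\|K*u'\|_{\ell^2}+2\Big(L\sum_t\mathcal D_t\Big)^{1/2}.\tag{17}$$
Taking $\lambda_k=N\partial\chi_k$ in (15) shows that $\|K*u'\|_{\ell^2}^2\lesssim\omega^2\Delta^2/L$.

It remains to estimate $\sum_t\mathcal D_t$. Let $E_j=L^{-1}(1+|j|/L)^{-4}$. Since $N>L\ge1$, we have $|\partial^j\psi_k|\lesssim L^{-j}E_{k-t}$ for $j=0,1,2$. As $1/\theta\le L$ and $1/L\le\omega$, this gives $|b_k|\lesssim\omega E_{k-t}$. Therefore
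$$W_k\lesssim\omega E_{k-t}\sum_{j\ge0}\theta(1-\theta)^j(1+j/L)^4\lesssim\omega E_{k-t}.$$
Also $W_k=0$ for $k<N$. For every $h\ge0$, telescoping gives
$$\sum_{k\ge N}\Gamma_{k,k+h}\le\|x_{N+h}-x_N\|^2\le\min\{R,h\delta_N\}^2.$$
Since $\sum E_j\lesssim1$ and $\sum j^2E_j\lesssim L^2$, we conclude that
$$\sum_t\mathcal D_t\lesssim\omega^2\sum_{j,l}E_jE_l\min\{R,|j-l|\delta_N\}^2\lesssim\omega^2\Delta^2.$$
Substitution in (17) finishes the proof. ∎

Our examples use a saturated damping that acts on every pure oscillation but barely affects a concentrated pulse. For an integer $J\ge3$, let $H_J$ be the space of real trigonometric polynomials in $\tau$ with frequencies $J\le|j|\le3J$. Integrals and the $L^2$ norm refer to normalized measure on the circle. Let $g(0)=0$ and $g'(t)=\max\{-8,\min\{t,8\}\}$, and define
$$\Phi(x)=\min\Big\{\int g(z)+\tfrac12\|x-z\|^2:\ z\in H_J,\ \int|z|\le1\Big\}.$$
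Let $Qx$ be the minimizer and $B=I-Q$. By Moreau's theorem [17], $B=\nabla\Phi$ and $\langle Bx-Bx',x-x'\rangle\ge\|Bx-Bx'\|^2$. Moreover $\Phi\ge0$, $B0=0$, and $B$ commutes with the translations $U_sx=x(\cdot+s)$.

**Lemma 6.** (i) *There is $\xi_J\in H_J$ with $\|\xi_J\|^2\ge J/3$ and $\Phi(\xi_J)\le8$.*

(ii) *Let $\Lambda$ be linear on $(H_J)_{\mathbb C}$ with $\Lambda e^{ij\tau}=\lambda_je^{ij\tau}$ and $|\lambda_j-\lambda_l|\ge1/2$ for $j\ne l$. For every loop $\gamma$ in $H_J$, every $p\in H_J$, and every nonzero $v\in(H_J)_{\mathbb C}$,*
$$\max\{\|\gamma-p-e_v\|_2,\ \|B\gamma-Bp\|_2,\ \|\Lambda P\gamma\|\}>\|v\|/100.$$

*Proof.* (i) Take $\xi_J=\cos(2J\tau)\sum_{|j|<J}(1-|j|/J)e^{ij\tau}$. The sum is Fejér's kernel, so $\int|\xi_J|\le1$ and $\Phi(\xi_J)\le\int g(\xi_J)\le8$. Parseval's identity gives $\|\xi_J\|^2=(2J^2+1)/(6J)$.

(ii) Suppose the inequality fails. All but at most one of the $\lambda_j$ have modulus at least $1/4$. So $P\gamma$ is within $0.04\|v\|$ of a multiple of a single exponential. As $\|P\gamma-v\|\le0.01\|v\|$, there is such a multiple $v_0$ with $\|v_0\|=\|v\|$ and $\|v-v_0\|\le0.1\|v\|$.

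Put $q=B\gamma-Bp$ and $w=Q\gamma-Qp=\gamma-p-q$. Then $\|w-e_{v_0}\|_2\le0.12\|v\|$. For each $\varphi$, the set $X_\varphi$ on which both $|Q\gamma(\varphi)|\le8$ and $|Qp|\le8$ has measure at least $3/4$. Adding the optimality conditions for $Q\gamma(\varphi)$ and $Qp$ gives
$$\langle q,w\rangle\ge\int\big(g'(Q\gamma)-g'(Qp)\big)w\ge\int_{X_\varphi}w^2.$$
On the other hand, $e_{v_0}(\varphi)^2$ has integral $\|v\|^2$ and is at most $2\|v\|^2$ pointwise. Its integral over $X_\varphi$ is therefore at least $\|v\|^2/2$. Averaging over $\varphi$, we obtain
$$(2^{-1/2}-0.12)^2\|v\|^2\le\|q\|_2\|w\|_2\le0.0112\|v\|^2,$$
which is false. ∎

## 3. Main Results

We begin with an estimate for a single orbit.

**Theorem 7.** *Let $T:C\to C$ be nonexpansive. Let $m:\,]0,\pi]\to\,]0,\infty[$ satisfy $m(\omega)\ge\max\{4M_T(\omega),1/\omega\}$, and assume that $1/m$ is $1$-Lipschitz. If the orbit of $x$ has finite diameter $R$ and $\delta_n=\|T^{n+1}x-T^nx\|$, then for all $N\ge1$ and $0<r\le1$,*
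$$\delta_{3N}^2\lesssim(r^2+N^{-2})R^2+\frac1N\int_r^\pi\omega^2m(\omega)^2\min\{R,m(\omega)\delta_N\}^2d\omega.\tag{18}$$

*Proof.* Take $L=m(\omega)$ in (14), multiply by $m(\omega)$, and integrate over $[r,\pi]$. For $s\in[r,\pi]$, the points $\omega\in[r,\pi]$ with $|\omega-s|\le1/(4m(s))$ form a set of measure at least $1/(4m(s))$. By the Lipschitz condition, they satisfy $|\omega-s|\le1/(2m(\omega))$ and $m(\omega)\ge\frac45m(s)$. Fubini's theorem now gives
$$\int_r^\pi\|\hat u(s)\|^2ds\lesssim\int_r^\pi\omega^2m^2\min\{R,m\delta_N\}^2d\omega.$$
The same bound holds on $[-\pi,-r]$, because $\|\hat u(-s)\|=\|\hat u(s)\|$.

For the low frequencies, write $u_k=\partial\big(\chi_k(x_{k+1}-x_0)\big)-(\partial\chi_k)(x_k-x_0)$. Plancherel's theorem yields
$$\int_{-r}^r\|\hat u(s)\|^2ds\lesssim(r^2N+N^{-1})R^2.$$
Finally, $\frac1{2\pi}\int_{-\pi}^\pi\|\hat u\|^2=\sum\|u_k\|^2\ge N\delta_{3N}^2$. ∎

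**Theorem 8.** *A nonexpansive mapping $T:C\to C$ is stably u.a.r. if and only if $M_T(\omega)<\infty$ for every $\omega\in\,]0,\pi]$.*

*Proof.* Suppose that $M_T$ is finite on $]0,\pi]$. Let $m$ be any finite function such that $m\ge\max\{64M_T,1/\omega\}$ and $1/m$ is $1$-Lipschitz. By Lemma 2(i), this maximum is itself such a function. By Lemma 2(ii), Theorem 7 applies to every $V$ in (7), with $R\le2\|x-p\|$. Hence
$$\rho_{3N}^2\lesssim r^2+N^{-2}+\frac1N\int_r^\pi\omega^2m^2\min\{1,m\rho_N\}^2d\omega.\tag{19}$$
Since $m$ is continuous, letting $N\to\infty$ and then $r\to0$ gives $\rho_n\to0$.

For the converse it suffices to prove that
$$\rho_n\le\frac\omega{4\pi}\quad\Longrightarrow\quad M_T(\omega)\le32n+\frac{16\pi}\omega.\tag{20}$$
Choose an integer $h$ with $\pi/2\le h\omega\le\pi$, and put $\theta=1/(8n+4h)$. Let $\gamma$ be the response to $c+e_v$, and let $V=(1-\theta)T+\theta c$. Induction in (5) gives $\|\gamma(\cdot+k\omega)-V^k\gamma\|_2\le k\theta\|v\|$. By (7) and (11), $\|V^{n+h}\gamma-V^n\gamma\|_2\le h\rho_n\|v\|$. Therefore
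$$\|P\gamma\|\le|e^{ih\omega}-1|\,\|P\gamma\|\le\big((2n+h)\theta+h\rho_n\big)\|v\|\le\tfrac12\|v\|.$$
Thus $M_T(\omega)\le4/\theta$, which gives (20). ∎

**Theorem 9.** *Let $T:C\to C$ be nonexpansive, let $\alpha\ge1$, and suppose that $\omega^\alpha M_T(\omega)$ is bounded on $]0,\pi]$. Then*
$$\rho_n=\begin{cases}O(n^{-\alpha/(4\alpha-3)}),&1\le\alpha<3/2,\\ O\big((\log n/n)^{1/2}\big),&\alpha=3/2,\\ O(n^{-1/(2\alpha-1)}),&\alpha>3/2.\end{cases}\tag{21}$$
*Conversely, if $\rho_n=O(n^{-1/\alpha})$, then $\omega^\alpha M_T(\omega)$ is bounded. In particular, $\rho_n=O(1/n)$ if and only if $\omega M_T(\omega)$ is bounded.*

*Proof.* In (19) we may take $m$ to be a large multiple of $\omega^{-\alpha}$. For $\alpha\ge3/2$, bound the minimum by $1$ and choose $r=N^{-1/(2\alpha-1)}$.

For $\alpha<3/2$, let $r\to0$ and put $\nu=(3-2\alpha)/\alpha\in\,]0,1]$. By scaling, $\int_0^\infty\omega^{2-2\alpha}\min\{1,\omega^{-\alpha}\rho\}^2d\omega$ is a finite multiple of $\rho^\nu$. So $\rho_{3N}^2\le c_1(N^{-2}+N^{-1}\rho_N^\nu)$, with $c_1$ independent of $N$. The numbers $a_N=N^{1/(2-\nu)}\rho_N$ then satisfy $a_{3N}^2\le9c_1(1+a_N^\nu)$, and hence are bounded along the powers of $3$. Since $\rho_n$ is nonincreasing and $1/(2-\nu)=\alpha/(4\alpha-3)$, we obtain (21).

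The converse follows from (20). ∎

The next theorem shows that the last line of (21) is optimal and that the linear rate fails for every $\alpha>1$.

**Theorem 10.** *For every $\alpha>1$ there are a separable Hilbert space $H$, a nonexpansive $T:H\to H$ with $T0=0$, and $c_0>0$ such that $\omega^\alpha M_T(\omega)$ is bounded on $]0,\pi]$ and*
$$\sup_{\|x\|\le1}\|T^{n+1}x-T^nx\|\ge c_0\,n^{-1/(2\alpha-1)},\qquad n\ge1.$$

*Proof.* Put $\Omega=\Omega_J=J^{-1/(\alpha-1)}$ and $\epsilon=\Omega^\alpha$, so that $J\epsilon=\Omega$. We use all $J\ge3$ with $3\Omega\le1$. On $H_J$ define the nonexpansive mappings $S=I-\epsilon B$ and $T_J=U_\epsilon S$.

We claim that $G_{T_J}(\theta,\omega)\le1-\eta$ for $\theta=(\omega/10)^\alpha$ and $\eta=10^{-12}$. Otherwise Lemma 3 applies to some response with $v\ne0$. Put $q=B\gamma-Bp$ and $\Lambda=(I-e^{-i\omega}U_\epsilon)/\epsilon$. The eigenvalues of $\Lambda$ are at least $2/\pi$ apart. We have $\tilde y=U_\epsilon(y-\epsilon q)(\cdot-\omega)$, and so $\epsilon\|q\|_2^2\le\|y\|_2^2-\|\tilde y\|_2^2$. Together with (11) and (12), these relations give
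$$\epsilon\|q\|_2^2\le4\theta\sqrt\eta\,\|v\|^2,\qquad\epsilon\|\Lambda P\gamma\|\le2\theta\sqrt\eta\,\|v\|+\epsilon\|q\|_2.\tag{22}$$

*Case 1.* If $\theta\le\epsilon$, then (12) and (22) bound all three quantities in Lemma 6(ii) by $4\eta^{1/4}\|v\|$. This contradicts that lemma.

*Case 2.* If $\theta>\epsilon$, then $\Omega<\omega/10$. Every eigenvalue of $\epsilon\Lambda$ then has modulus at least $\frac2\pi(0.7\omega)$, so $\epsilon\|\Lambda P\gamma\|\ge0.4\omega\|v\|$. But $\|q\|_2\le\|v\|$, so (22) gives $\epsilon\|\Lambda P\gamma\|\le2\theta\|v\|\le0.2\omega\|v\|$. This proves the claim.

Next let $\xi=\xi_J$. As $\nabla\Phi$ is $1$-Lipschitz, $\|Sx-x\|^2\le2\epsilon(\Phi(x)-\Phi(Sx))$. Summation and the Cauchy–Schwarz inequality give $\|S^n\xi-\xi\|^2\le16n\epsilon$. Since $T_J^n=U_{n\epsilon}S^n$, it follows that $\|T_J^n\xi\|\ge\|\xi\|/2$ whenever $192n\le J/\epsilon=\Omega^{1-2\alpha}$. For every $x\in H_J$,
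$$\|T_Jx-x\|\ge\|U_\epsilon x-x\|-\epsilon\|x\|\ge\Big(\frac2\pi-\frac1J\Big)\Omega\|x\|\ge\frac\Omega4\|x\|.$$
Hence $\|T_J^{n+1}\xi-T_J^n\xi\|\ge\Omega\|\xi\|/8$ for these $n$.

Let $T$ be the direct sum of the mappings $x\mapsto T_J(\|\xi_J\|x)/\|\xi_J\|$. Rescaling does not change $G$, and responses of a direct sum are computed componentwise. So the claim gives $M_T(\omega)\le\eta^{-2}(10/\omega)^\alpha$. Given $n$, take the least admissible $J$ with $\Omega_J^{1-2\alpha}\ge192n$ and the unit vector $\xi_J/\|\xi_J\|$. The ratios $\Omega_{J-1}/\Omega_J$ are bounded, so the lower bound follows. ∎

We turn to semigroups. Every nonexpansive semigroup on $C$ is generated by a unique maximal monotone operator $A$ whose domain is dense in $C$. For $x\in\operatorname{dom}A$, the orbit $x(t)=T(t)x$ is Lipschitz and $-\dot x\in Ax$ almost everywhere. For $\theta,\omega>0$ and an anchor $a$, the strongly monotone inclusion
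$$\omega\gamma'+A\gamma+\theta\gamma\ni\theta a\tag{23}$$
has a unique $2\pi$-periodic solution, which is Lipschitz. For these facts see [7, Chapters III and IV]. Define $G_{\mathcal T}$ and $M_{\mathcal T}$ by (6), using (23) in place of (5) and allowing all $\theta>0$.

**Theorem 11.** (i) *Let $\mathcal T$ be a nonexpansive semigroup on $C$, and let $p\in F(\mathcal T)$. Suppose that $M_{\mathcal T}(\omega)<\infty$ for all $\omega>0$ and $\int_1^\infty M_{\mathcal T}^2\,d\omega<\infty$. Then $\mathcal T$ is u.a.r. More precisely, with $m=\max\{4M_{\mathcal T},1/\omega\}$, for all $x\in C$, $r,h>0$, and $t\ge6h$,*
$$\|T(t+h)x-T(t)x\|^2\lesssim\|x-p\|^2\Big(h^2(r^2+t^{-2})+\frac1t\int_r^\infty\min\{1,h\omega\}^2m(\omega)^2d\omega\Big).\tag{24}$$

(ii) *For every $\nu\in\,]0,1/2[$ there is a nonexpansive semigroup on a Hilbert space which fixes $0$, has $(1+\omega)^\nu M_{\mathcal T}(\omega)$ bounded, and is not u.a.r.*

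*Proof.* (i) By monotonicity, (10) holds for Lipschitz loops that solve (23) up to an error. Hence (11) holds, with $(I+A/\theta)^{-1}c$ as the constant loop, and $\|\gamma'\|_2\le\|v\|$. As in Lemma 2(i), it follows that $G_{\mathcal T}\le1$ and that $1/m$ is $1$-Lipschitz. By density we may assume $x\in\operatorname{dom}A$. Its orbit has diameter $R\le2\|x-p\|$. Put
$$\Gamma(k,l)=-2\langle\dot x(k)-\dot x(l),x(k)-x(l)\rangle\ge0,$$
so that $\int_0^\infty\Gamma(k,k+s)\,dk\le R^2$ for all $s\ge0$.

We first prove the analogue of Lemma 4. Let $b$ be smooth with compact support in $]0,\infty[$, with $\int b=0$ and $\int|b|=1$. Let $\beta$ and $W$ vanish at $0$ and solve
$$\dot\beta+(\theta+i\omega)\beta=\theta b,\qquad\dot W+\theta W=\theta|b|.$$
Define $a,w,z,\mathcal D$ as in Lemma 4, with integrals in place of sums. Integration by parts gives $\omega z'+\theta z-\theta a=\int w\dot x$. The response $\gamma$ satisfies
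$$\langle\omega\gamma'+\theta\gamma-\theta a-\dot x(k),\ \gamma-x(k)\rangle\le0$$
almost everywhere. Integrating this against $w\,dk$, we get
$$\langle\omega(\gamma-z)'+\theta(\gamma-z),\ \gamma-z\rangle\le\frac14\iint w(k)w(l)\Gamma(k,l)\,dk\,dl\le\mathcal D.$$
Averaging over $\varphi$ gives $\theta\|\gamma-z\|_2^2\le\mathcal D$. Thus (13) holds with integrals in place of sums.

The proof of Lemma 5 now applies to $u(k)=\chi(k/N)\dot x(k)$ for all real $N,\omega>0$, with $\Delta=R$. Sums become integrals, $\partial$ becomes the derivative, and $(1-\theta)/\theta$ becomes $1/\theta$. Formula (16) becomes $Z=i\omega Y-\dot Y+K*u'$, where the multiplier $i(\omega-s)$ is again at most $1/L$ in modulus on the support of $\hat Y$. Poisson summation and the condition $L\ge1$ are no longer needed. We obtain (14) with $L=m(\omega)$ and $\Delta=R$.

Let $\zeta(s)=\min\{h^2,s^{-2}\}$. Multiply (14) by $m(\omega)\zeta(\omega)$ and integrate over $[r,\infty[$. The values $\zeta(s)$ and $\zeta(\omega)$ are comparable for $|s-\omega|\le\omega/2$, so the argument of Theorem 7 gives
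$$\int_{\mathbb R}\zeta\|\hat u\|^2ds\lesssim R^2\Big(h^2(r^2N+N^{-1})+\int_r^\infty\min\{1,h\omega\}^2m^2d\omega\Big).$$
Take $N=t/3\ge2h$. For $k\in[2N,5N/2]$ we have $\int_0^hu(k+s)ds=x(k+h)-x(k)$, whose norm is at least $\|x(t+h)-x(t)\|$. By Plancherel's theorem, $N\|x(t+h)-x(t)\|^2\lesssim\int\zeta\|\hat u\|^2$. This proves (24). Letting $t\to\infty$ and then $r\to0$ gives (1).

(ii) For $J\ge3$, put $\Omega=J^{1/(1-\nu)}$ and $\epsilon=\Omega^\nu$, so that $J\epsilon=\Omega$. On $H_J$ take $A_J=\epsilon(B-d/d\tau)$. Let $\theta=(1+\omega)^\nu/10$ and $\eta=10^{-12}$. Suppose that a response satisfies $\|P\gamma\|\ge(1-\eta)\|v\|>0$.

Put $p=(I+A_J/\theta)^{-1}c$, $y=\gamma-p$, and $q=B\gamma-Bp$. Then
$$\omega y'-\epsilon\,\frac{dy}{d\tau}+\epsilon q+\theta y=\theta e_v.$$
Pairing this with $y$, and separately applying $P$, gives
$$\|y-e_v\|_2^2+\frac{2\epsilon}\theta\|q\|_2^2\le\|v\|^2-\|y\|_2^2\le2\eta\|v\|^2,\qquad\epsilon\|\Lambda P\gamma\|\le\theta\|y-e_v\|_2+\epsilon\|q\|_2,$$
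where $\Lambda=i\omega/\epsilon-d/d\tau$. If $\theta\le\epsilon$, this contradicts Lemma 6(ii). If $\theta>\epsilon$, then $\omega>99\Omega>1$, and
$$0.9\omega\|v\|\le\epsilon\|\Lambda P\gamma\|\le2\theta\|v\|\le0.4\omega\|v\|,$$
again a contradiction. Form the direct sum $\mathcal T$ of these semigroups, rescaled as in Theorem 10. Then $M_{\mathcal T}(\omega)\le10\eta^{-2}(1+\omega)^{-\nu}$.

The semigroup of $A_J$ is $U_{\epsilon t}S(\epsilon t)$, where $S$ is the gradient flow of $\Phi$. The energy identity gives $\|S(\epsilon t)\xi_J-\xi_J\|^2\le8\epsilon t$. For fixed $t$ this is $o(\|\xi_J\|^2)$, because $\epsilon/J=\Omega^{2\nu-1}\to0$. Hence, for all $t$ and $h$,
$$\sup_{\|x\|\le1}\|T(t+h)x-T(t)x\|^2\ge\limsup_{J\to\infty}\frac{\|U_{\epsilon h}\xi_J-\xi_J\|^2}{\|\xi_J\|^2}.$$
The mean of the last quotient over $h\in[0,1]$ is at least $2-2/\Omega$. By dominated convergence, the right side is positive for some $h$. It does not depend on $t$, so (1) fails. ∎

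For a linear contraction semigroup on a Hilbert space, a bounded resolvent on the imaginary axis already implies exponential stability [18]. Part (ii) shows that this fails for nonlinear semigroups, even when $M_{\mathcal T}$ tends to zero.

## 4. Application

We first express the condition of Theorem 8 without solving (5). A mapping $T:H\to H$ *contains the rotation through $\omega$* if for every $\varepsilon>0$ there are $p\in H$ and a nonzero $v\in H_{\mathbb C}$ with
$$\|T(p+e_v)-Tp-e_v(\cdot+\omega)\|_2\le\varepsilon\|v\|.\tag{25}$$

**Theorem 12.** *A nonexpansive $T:H\to H$ is stably u.a.r. if and only if it contains no rotation through an angle in $]0,\pi]$. If $T$ is of class $C^1$, these conditions are equivalent to*
$$\lim_{n\to\infty}\sup_{x\in H}\|T'(x)^{n+1}-T'(x)^n\|=0.\tag{26}$$

*Proof.* If $M_T(\omega)=\infty$, then $G_T(1/2,\omega)=1$, and Lemma 3 gives (25) with $\varepsilon=5\sqrt\eta$ for every small $\eta$. Conversely, assume (25), fix $\theta$, and put $c=(p-(1-\theta)Tp)/\theta$. The loop $p+e_v$ satisfies (5) with an error of norm at most $\varepsilon\|v\|$. By (10), $G_T(\theta,\omega)\ge1-\varepsilon/\theta$. Thus $T$ contains the rotation through $\omega$ exactly when $M_T(\omega)=\infty$, and the first assertion follows from Theorem 8.

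Now let $T$ be $C^1$. By Green's formula, the mean of $T'(p+\sqrt2\operatorname{Re}(zv))v$ over the disc $|z|\le1$ equals $P(T(p+e_v))$. Under (25), this mean is within $\varepsilon\|v\|$ of $e^{i\omega}v$. Since $\|T'(\cdot)v\|\le\|v\|$, the mean of $\|T'(\cdot)v-e^{i\omega}v\|^2$ is at most $2\varepsilon\|v\|^2$. Conversely, $\|T'(p)v-e^{i\omega}v\|<\varepsilon\|v\|$ implies (25) for small multiples of $v$.

So $T$ contains the rotation through $\omega$ exactly when $e^{i\omega}$ is an approximate eigenvalue of the linear contraction $\bigoplus_{x\in H}T'(x)$. Applying (2) to this contraction gives the equivalence with (26). ∎

Finally, consider the variational inequalities treated in [1]. Let $F:C\to H$ be monotone and $\ell$-Lipschitz, and let $N_C$ be the normal cone operator of $C$. Then $F+N_C$ is maximal monotone. The fixed points of the semigroup $\mathcal T$ that it generates are the points $p\in C$ with $\langle Fp,x-p\rangle\ge0$ for all $x\in C$. In this case only a bounded range of frequencies has to be tested.

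**Theorem 13.** *If this variational inequality has a solution and $M_{\mathcal T}(\omega)<\infty$ for $0<\omega\le\ell$, then $\mathcal T$ is u.a.r.*

*Proof.* Let $\gamma$ solve (23), and let $\bar\gamma\in C$ be its mean. Wherever $\gamma'$ exists, it is orthogonal to $N_C(\gamma)$. Pairing (23) with $\gamma'$ and using Wirtinger's inequality, we obtain
$$\omega\|\gamma'\|_2\le\theta\|v\|+\|F\gamma-F\bar\gamma\|_2\le\theta\|v\|+\ell\|\gamma'\|_2.$$
Since $\|P\gamma\|\le\|\gamma'\|_2$, the choice $\theta=(\omega-\ell)/2$ gives $M_{\mathcal T}(\omega)\le8/(\omega-\ell)$ for $\omega>\ell$. The function $m$ of Theorem 11 is therefore finite, continuous, and $O(1/\omega)$ at infinity. So Theorem 11(i) applies. ∎
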